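\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vN}{\mathsf{S}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the Sum-Capacity of Optical CDMA Star Networks: Interferometers and Photon Counters Reach the Holevo Limit as the Number of Users Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the many-user limit of the sum-capacity of a chip-synchronous coherent optical CDMA network. In this network $M$ independent lasers reach $M$ receivers through a balanced star coupler, and each receiver is a lossless, non-adaptive interferometer followed by photon counters. Each laser emits at most $\E$ photons per chip on average, under any peak constraint $A\ge\E$, and the thermal noise is $\lambda\ge0$ photons per chip. The laser phases are unknown but constant over a codeword, and the code length is unrestricted. With one user and no peak constraint, this is the discrete-time Laguerre channel.

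We prove that as $M\to\infty$ the sum-capacity tends to $g(\E+\lambda)-g(\lambda)$, where $g$ is the entropy of a thermal state. This is the Holevo bound of the network, which no quantum receivers can exceed. It is reached without a local oscillator, feedforward, optical nonlinearity or non-demolition measurement. The gap is positive for every finite $M$, and its order lies between $1/(M\log M)$ and $(\log\log M)^{4/3}/(\log M)^{1/3}$. With near and far receivers and $\lambda=0$, the same scheme approaches the boundary of the capacity region of the pure-loss bosonic broadcast channel.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hoton} counting is the simplest way to receive light, and on a single link it has a large cost in capacity. The count produced by a laser pulse in single-mode thermal noise has the Laguerre distribution. Esmaeili and Salehi \cite{ES} bounded the capacity of this channel and showed that it is at most $\frac12\log\E+o(1)$ for large average power $\E$. The best receiver allowed by quantum mechanics attains the Holevo capacity \cite{HSH,GGCH}
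\begin{equation}\label{chi}
\chi=g(\E+\lambda)-g(\lambda),\qquad g(\nu)=(1+\nu)\log(1+\nu)-\nu\log\nu ,
\end{equation}
which grows as $\log\E$.

The second subject of \cite{ES} is the coherent optical code division multiple access (CDMA) network of \cite{SWH}. There, each receiver counts photons at one decoder output and treats the other users as noise. This gives lower bounds on the sum-capacity and suggests an optimum number of users. No upper bound for the network is given.

Much work has asked which receivers can reach \eqref{chi}. Gaussian receivers cannot \cite{TG}. Adaptive passive interferometers followed by destructive single-mode measurements do no better than the single-mode measurements alone \cite{RMG}. The explicit capacity-achieving receivers of \cite{WGTL,WG} need a multimode non-demolition measurement. Studies of multiple access, broadcast and interference channels likewise find a gap between conventional receivers and joint quantum detection \cite{YS,GSE,GSW}. The closest positive result is due to Jarzyna \cite{Jar}, who showed that strong, rare pulses and threshold photon counting attain the Holevo capacity per photon, $\log(1+1/\lambda)$. That result concerns the limit $\E\to0$.

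In this paper we show that in a star network the gap closes as the number of users grows, at every power and every noise level. The transmitters are independent phase-modulated lasers. Each receiver is a lossless interferometer, set in advance, followed by threshold photon counters. The assumptions are chip synchronism, laser phases that stay constant over a codeword, and a code length that may grow with the number of users. To our knowledge, such receivers were not known to approach the Holevo limit of a link or a network at any fixed positive received power.

The reason is the identity $g'(\nu)=\log(1+1/\nu)$. If the users are divided into many weak layers, and each layer is decoded at its Laguerre capacity per photon once the earlier layers are known, then the rates integrate to $\chi$. A single receiver cannot do this, because different layers must be counted in incompatible bases and counting destroys the light. In a network, however, each receiver wants only one message. We choose the signatures so that all the tests needed for that message, including the tests for its interferers and for theirs, involve orthogonal modes. One interferometer then performs them all, and the successive decoding is done afterwards on the recorded counts.

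Several ingredients are borrowed. Successive decoding of many low-rate CDMA users goes back to Viterbi \cite{Vit}. Decoding one symbol on a tree is standard for sparse CDMA \cite{MT}, and Renes \cite{Ren} gave a version that uses quantum gates. Lines of a finite geometry were used as optical signatures in \cite{CSW}. The conversion of phase codes into pulse positions is due to Guha \cite{Guha}. Choosing the measurement according to the wanted part of a message is the idea of quantum random access codes \cite{ANTV}, and user-specific photon-counting tests are used for identification in \cite{EN}.

Section II describes the network and Section III states the results. Section IV derives the lower bounds and then the upper bounds. One tail estimate is proved in the Appendix.

\section{System Model}

Logarithms are natural. A chip is one optical mode, and rates are in nats per chip. There are $M$ transmitter--receiver pairs, with independent uniform messages $m_1,\dots,m_M$. Over $n$ chips, transmitter $i$ sends a coherent state with amplitude $\alpha_i(m_i)\in\mathbb C^n$. Every codeword obeys the average and peak power constraints
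\begin{equation}\label{power}
\|\alpha_i(m_i)\|^2\le n\E,\qquad \max_k|\alpha_{ik}(m_i)|^2\le A,
\end{equation}
where $0<\E<\infty$ and $\E\le A\le\infty$. The cases $A=\E$ and $A=\infty$ are those of a peak constraint alone and an average constraint alone.

As in \cite{ES}, the star coupler delivers a fraction $1/M$ of each transmitter's power to each receiver. Receiver $j$ obtains the coherent state with amplitude $z_j+w_j$, where
\begin{equation}\label{channel}
z_j=\frac1{\sqrt M}\sum_{i=1}^M e^{\ii(\theta_{ji}+\varphi_i)}\alpha_i(m_i),\qquad w_j\sim\mathcal{CN}(0,\lambda I_n).
\end{equation}
The coupler phases $\theta_{ji}$ are arbitrary constants. The laser phases $\varphi_i$ are independent, uniform, constant over the $n$ chips, and unknown to all parties. Messages, laser phases and noise are independent.

A \emph{counting receiver} applies an $n\times n$ unitary matrix $U_j$, chosen together with the code, and counts the photons at the $n$ outputs. It then estimates $m_j$ by classical processing, with knowledge of all codebooks. Given $z_j$, the counts are independent, and an output with intensity $u=|(U_jz_j)_k|^2$ has the Laguerre law
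\begin{equation}\label{laguerre}
W(y|u)=\Ex\left[e^{-|\sqrt u+w|^2}\frac{|\sqrt u+w|^{2y}}{y!}\right],\qquad w\sim\mathcal{CN}(0,\lambda).
\end{equation}

A rate vector is achievable if every receiver's error probability, averaged over messages and laser phases, can be made to vanish as $n\to\infty$. Let $\mathcal C_M(A,\E)$ be the supremum of the achievable sum rates with counting receivers. Let $\mathcal C_M^{Q}(A,\E)$ be the same supremum when each receiver is told the laser phases and may perform any quantum measurement on its $n$ chips. For $M=1$ and $A=\infty$ the unitary can be absorbed into the codewords, so $\mathcal C_1(\infty,\E)$ is the capacity of the discrete-time Laguerre channel.

\section{Results}

\subsection{Networks with equal path losses}

\subsubsection{The many-user limit}

\begin{theo}\label{main}
Let $\E>0$, $A\ge\E$ and $\lambda\ge0$. There is a constant $c_1=c_1(\E,\lambda)$ such that, for all sufficiently large $M$,
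\begin{equation}\label{lower}
\mathcal C_M(A,\E)\ge\chi-c_1\frac{(\log\log M)^{4/3}}{(\log M)^{1/3}} .
\end{equation}
For every $M$,
\begin{equation}\label{upper}
\mathcal C_M(A,\E)\le\mathcal C_M^Q(A,\E)\le\chi .
\end{equation}
In particular,
\[
\lim_{M\to\infty}\mathcal C_M(A,\E)=g(\E+\lambda)-g(\lambda).
\]
The bound \eqref{lower} is achieved with equal rates for all users, with active transmitters of constant power, and with counters that only report whether a threshold was reached.
\end{theo}

The limit does not depend on $A$, so one formula covers the three cases of power constraints considered in \cite{ES}. At high power it equals $\log\E+1-g(\lambda)+o(1)$, which is asymptotically twice the Laguerre capacity. At every power it exceeds the heterodyne capacity $\log(1+\E/(1+\lambda))$, because $g'(\nu)>1/(1+\nu)$. There is no conflict with \cite{RMG}, since each receiver decodes only a small part of the total traffic.

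\subsubsection{A finite number of users}

\begin{theo}\label{finite}
Let $\E>0$ and $\lambda\ge0$. There is a constant $c_2=c_2(\E,\lambda)>0$ such that, for every $M\ge1$ and $A\ge\E$,
\begin{equation}
\mathcal C_M(A,\E)\le\chi-\frac{c_2}{M\log(M+1)} .
\end{equation}
\end{theo}

Hence, in this model, no finite number of users maximizes the sum-capacity. The optimum found in \cite{ES} refers to a fixed code length and a single decoder output. Theorem \ref{finite} concerns the counting receivers of Section II, which have no auxiliary input ports. The bounds of Theorems \ref{main} and \ref{finite} leave the true speed of convergence open, and our construction needs a very large $M$.

\subsection{Networks with near and far receivers}

We say that a receiver has gain $\eta$ if $z_j$ in \eqref{channel} is replaced by $\sqrt\eta\,z_j$, with the same noise.

\begin{theo}\label{bc}
Let $\E>0$, $A\ge\E$, $\lambda\ge0$ and $\zeta,\eta\in(0,1)$. Suppose that $\lfloor\zeta M\rfloor$ near receivers have gain $1$ and the remaining far receivers have gain $\eta$. With counting receivers, the two groups can achieve total rates that tend, as $M\to\infty$, to
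\begin{equation}\label{pair}
R_{\rm near}=g(\lambda+\zeta\E)-g(\lambda),\qquad R_{\rm far}=g(\lambda+\eta\E)-g(\lambda+\eta\zeta\E).
\end{equation}
If $\lambda=0$, this pair is Pareto optimal. For any $M$ and any quantum receivers, every achievable pair satisfies
\begin{equation}\label{bcconv}
R_{\rm near}\le g(P),\qquad R_{\rm far}\le g(\eta\E)-g(\eta P)\qquad\text{for some }P\in[0,\E].
\end{equation}
\end{theo}

For $\lambda=0$, the pairs \eqref{pair} trace the boundary of the broadcast region that Guha, Shapiro and Erkmen \cite{GSE} obtained with joint quantum detection. The outer bound \eqref{bcconv} is a reduction to their converse, whose entropy conjecture is proved in the recent preprint \cite{EPnI}. Nothing else in this paper depends on that preprint.

\section{Derivation}

\subsection{Lower bounds}

We treat a receiver with a fixed gain $\eta\in(0,1]$, so that Theorems \ref{main} and \ref{bc} follow together. The construction depends on an integer $x$, which is the number of photons in a pulse received at unit gain. Throughout, $x$ is sufficiently large in terms of $\E$, $\lambda$ and $\eta$. Choose a prime $q\in[x^2,2x^2]$ and put
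\begin{equation}
\delta=\frac{\log x}{\sqrt x},\quad L=\lceil\sqrt x\,\rceil,\quad d=x+2,\quad N=q^{dL},\quad r=q^{d-1},\quad
K=\left\lceil\frac{Lrx}{(1-1/x)\,q\E}\right\rceil .
\end{equation}
Then $K\ge q^x\ge x^{2x}$, and
\begin{equation}\label{layerpower}
\Big(1-\frac2x\Big)\frac{\E}{L}\le\frac{rx}{qK}\le\Big(1-\frac1x\Big)\frac{\E}{L}.
\end{equation}

\subsubsection{Signatures}

A \emph{frame} consists of $N$ modes, indexed by the points $c=(c_1,\dots,c_L)$ with components $c_\ell\in\mathbb F_q^d$. A \emph{line of layer $\ell$} is a set of $q$ points on which all components except $c_\ell$ are fixed, while $c_\ell$ runs over an affine line whose direction has first coordinate $1$.

Every point lies on $r$ lines of each layer, so each layer has $Nr/q$ lines. Two distinct lines, of the same or of different layers, share at most one point. The total number of lines is $M_0=LNr/q$.

Assume $M\ge xM_0$ and let $J=\lfloor M/M_0\rfloor$. We form $J$ groups of $M_0$ users and leave the other users idle. Within each group, every user is identified with a different line. A \emph{block} consists of $JK$ frames, and each group owns $K$ of them.

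In each block, user $v$ chooses one frame $t$ of its group according to its codeword, and transmits
\begin{equation}\label{signal}
\sqrt{Mx}\;e^{\ii\Theta_v}\,Q\big(q^{-1/2}\mathbf 1_v\otimes\mathbf e_t\big)\in\mathbb C^{N}\otimes\mathbb C^{JK}.
\end{equation}
Here $\mathbf 1_v$ is the indicator vector of the line, and $\Theta_v$ is a scrambling phase that does not depend on the message. The unitary $Q$ is common to all users. It multiplies the entry at point $c$ by $\exp(2\pi\ii\sum_\ell c_{\ell,1}^2/q)$, where $c_{\ell,1}$ is the first coordinate of $c_\ell$, and then applies the unitary Fourier transform of $\mathbb F_q^{dL}\times\mathbb Z_{JK}$.

A line of layer $\ell$ is parametrized by $s=c_{\ell,1}\in\mathbb F_q$. Each entry of $Q(\mathbf 1_v\otimes\mathbf e_t)$ is therefore, up to a phase, $(NJK)^{-1/2}$ times a Gauss sum $\sum_s e^{2\pi\ii(s^2+bs)/q}$, which has modulus $\sqrt q$. So every chip of \eqref{signal} has the same power
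\[
\frac{Mx}{NJK}=\frac{M}{JM_0}\cdot\frac{Lrx}{qK}\le\E ,
\]
by \eqref{layerpower} and $JM_0\ge(1-1/x)M$. Both constraints in \eqref{power} hold.

A codeword spans $F$ blocks. We draw all frame choices of all codewords, and the scrambling phases of all users in all blocks, independently and uniformly. We let $F\to\infty$ with all other parameters fixed.

\subsubsection{The interferometer}

Each receiver first applies $Q^{-1}$ to every block and considers the frames of its own group. We now define the modes that it counts in each such frame.

A \emph{node} is a line $v$ with one marked point. Write $v^\circ$ for the set of its $q-1$ unmarked points. The \emph{children} of a node of layer $\ell$ are all lines of layers smaller than $\ell$ that meet $v^\circ$, each marked at its intersection with $v^\circ$. The receiver's \emph{tree} is generated by this rule from its own line, marked at an arbitrary point $o$.

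\begin{lemma}\label{tree}
The sets $v^\circ$ belonging to different positions in the tree are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_k$ be a path from the root, with layers $\ell_0>\dots>\ell_k$, and let $c\in v_k^\circ$. Let $c^{(i)}$ be the marked point of $v_i$, so that $c^{(0)}=o$, and put $c^{(k+1)}=c$. The points $c^{(i)}$ and $c^{(i+1)}$ are distinct and lie on $v_i$. They therefore differ in component $\ell_i$ and in no other.

It follows that $\{\ell_0,\dots,\ell_k\}$ is exactly the set of components in which $c$ differs from $o$. Moreover, $c^{(i+1)}$ is obtained from $o$ by replacing components $\ell_0,\dots,\ell_i$ with those of $c$. Thus $c$ determines every $c^{(i)}$, and hence every $v_i$.
\end{proof}

By Lemma \ref{tree}, the vectors $(q-1)^{-1/2}\mathbf 1_{v^\circ}$ are orthonormal. The receiver completes them to an orthonormal basis and counts photons in that basis. This is a counting receiver in the sense of Section II.

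Fix the phases $\psi_i=\theta_{ji}+\varphi_i$ seen by the receiver, a node $v$ of layer $\ell$, and a frame. For a line $u$, let $X_u=e^{\ii(\Theta_u+\psi_u)}$ if user $u$ chose this frame, and $X_u=0$ otherwise. Given the transmitted signals and the noise, the count $Y$ at the node is Poisson with mean
\begin{equation}\label{port}
\big|\sqrt{\eta x(1-1/q)}\,X_v+G+V\big|^2 ,
\end{equation}
where, with $\kappa=\eta x/(q(q-1))\le2x^{-3}$ and $w\sim\mathcal{CN}(0,\lambda)$,
\[
G=\sqrt\kappa\sum_{u\text{ child of }v}X_u,\qquad
V=w+\sqrt\kappa\sum_{\substack{u\ne v,\ u\cap v^\circ\ne\emptyset\\ \text{layer of }u\ \ge\ \ell}}X_u .
\]
Each line occurs at most once in \eqref{port}. Under the random code, all the summands are therefore independent and circularly symmetric. Each layer contributes at most $(q-1)r$ terms to $G+V$, each of variance $\kappa/K$. By \eqref{layerpower},
\begin{equation}\label{nu}
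\Ex|G|^2\le\E,\qquad \Ex|V|^2\le\nu_\ell:=\lambda+\eta P_\ell,\qquad P_\ell:=(L-\ell+1)\frac{\E}{L}.
\end{equation}

\subsubsection{Decoding}

The receiver cannot subtract $G$ from the light, because it learns $G$ only after counting. Instead, it discards the frames in which $G$ turns out to be large. The next lemma shows that in the remaining frames the count has nearly the tail of thermal light with $\nu_\ell$ photons.

\begin{lemma}\label{tail}
Let $V$ be a finite sum of independent circularly symmetric complex variables, each of which is Gaussian or has squared modulus at most $\kappa$. Let $\nu>0$ and $\Ex|V|^2\le\nu$.

(a) For every integer $k\ge1$ with $\kappa k^2\le\nu$,
\[
\Ex|V|^{2k}\le e^3\sqrt k\;k!\,\nu^k .
\]

(b) Let $s\in\mathbb C$, and given $V$ let $Y$ be Poisson with mean $|s+V|^2$. For every integer $T\ge\nu$ with $\kappa T^2\le\nu$,
\[
\Pr[Y\ge T]\le e^3(T+1)^{3/2}\exp\!\big(2|s|\sqrt{eT/\nu}-Tg'(\nu)\big).
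\]
\end{lemma}

The proof is in the Appendix. Define
\begin{equation}\label{Rl}
R_\ell(\eta)=\frac{\E}{L}\Big[\eta\,g'(\nu_\ell)-21\delta\big(1+\nu_\ell^{-1/2}\big)\Big]^+ .
\end{equation}

\begin{lemma}\label{decode}
Consider a receiver of gain $\eta$ whose user lies in layer $\ell_0$. Suppose that for each $\ell\le\ell_0$ the users of layer $\ell$, in all $J$ groups together, share equally a total rate of at most $R_\ell(\eta)$. Then the receiver's error probability, averaged over the random code, tends to zero as $F\to\infty$, uniformly in $\psi$.
\end{lemma}

\begin{proof}
The receiver decodes the users of its tree from the leaves to the root. The tree does not depend on $F$. It therefore suffices to show that the error probability at one node $v$, of layer $\ell$, vanishes when the true codewords of its children are supplied. A user of rate zero has only one codeword, so we may assume $R_\ell(\eta)>0$.

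\emph{The rule.} For a trial phase vector $\hat\psi$, let $\hat G$ be the value of $G$ computed with $\hat\psi$ in place of $\psi$. Fix a finite grid $\Gamma$ of phase vectors, independent of $F$, so fine that every $\psi$ has a \emph{good} $\hat\psi\in\Gamma$. Good means that $|\hat G-G|\le\log x$ for all frame choices and scrambling phases. Put
\[
T=\big\lfloor(\sqrt{\eta x}-4\log x)^2\big\rfloor,\qquad
f=e^3(T+1)^{3/2}\exp\!\big(6\log x\,\sqrt{eT/\nu_\ell}-Tg'(\nu_\ell)\big).
\]
For each $\hat\psi$ and each block, the receiver lists the frames of its group in which $Y\ge T$ and $|\hat G|\le2\log x$. A codeword of $v$ \emph{passes} if, for some $\hat\psi\in\Gamma$,
\begin{itemize}
\item[(i)] the $F$ lists have total size at most $3KfF$, and
\item[(ii)] the codeword's frame is on the list in at least $(1-4/x)F$ blocks.
\end{itemize}
The receiver outputs the unique passing codeword, if there is one.

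\emph{The true codeword passes.} Take a good $\hat\psi$. We have $\kappa x^2\le2/x\le\eta\E/L\le\nu_\ell$, so Lemma \ref{tail} applies with $k,T\le x$. Part (a), with $\nu=\E+\lambda$ and $k=\lceil\log x\rceil$, shows that each of $|G|$ and $|V|$ exceeds $\log x$ with probability at most
\[
e^3\sqrt k\,\big(k\nu/\log^2x\big)^k\le1/x .
\]
If neither does in the frame chosen by $v$, then $|\hat G|\le2\log x$ and the mean \eqref{port} is at least $(\sqrt T+\log x)^2$. A Poisson variable with mean $\mu\ge T$ is smaller than $T$ with probability at most $e^{-(\sqrt\mu-\sqrt T)^2}$, by the Chernoff bound. So the chosen frame is listed with probability at least $1-3/x$.

Any other frame is listed only if $|G|\le3\log x$ and $Y\ge T$. By Lemma \ref{tail}(b), applied conditionally on $G$, this has probability at most $f$. Also
\[
f\ge\big(1+L/(\eta\E)\big)^{-x}\ge1/K .
\]
The expected size of a list is thus at most $1+Kf\le2Kf$. The blocks are independent and identically distributed. By Chebyshev's inequality, (i) and (ii) hold for the true codeword with probability tending to one, uniformly in $\psi$.

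\emph{No other codeword passes.} An untransmitted codeword is independent of all the lists. If (i) holds for a given $\hat\psi$, its number of hits is a sum of independent Bernoulli variables with total mean at most $3fF$. With $a=(1-4/x)F\ge F/2$, the Chernoff bound shows that (ii) has probability at most $(3efF/a)^a\le(6ef)^a$. If $v$ has at most $e^{F\rho}$ codewords, a false one passes with probability at most $|\Gamma|e^{F\rho}(6ef)^a$. This vanishes provided that
\begin{equation}\label{rho}
\rho<\Big(1-\frac4x\Big)\log\frac1{6ef}.
\end{equation}

\emph{The rate.} We have $\eta-9\delta\le T/x\le1$, $6\sqrt e<10$ and $g'(\nu)\le\nu^{-1/2}$. Hence
\[
\frac1x\log\frac1{6ef}\ \ge\ y:=\eta g'(\nu_\ell)-19\delta\nu_\ell^{-1/2}-\delta ,
\]
and $0<y\le\nu_\ell^{-1/2}$. Layer $\ell$ has $JNr/q$ users and a block has $JKN$ chips, so the total rate of the layer is $\rho r/(qK)$. By \eqref{layerpower}, condition \eqref{rho} holds whenever this total is below $(\E/L)(1-2/x)(1-4/x)y$. That quantity is at least $(\E/L)(y-\delta\nu_\ell^{-1/2})$, which exceeds $R_\ell(\eta)$.
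\end{proof}

\subsubsection{Proof of the lower bound in Theorem \ref{main}}

Give layer $\ell$ the rate $R_\ell(1)$. By Lemma \ref{decode}, the sum of all the error probabilities vanishes on average over the random code, and hence for some sequence of deterministic codes. Since $g'$ is decreasing and $g$ is concave with $g(0)=0$,
\[
\frac{\E}{L}\sum_{\ell=1}^Lg'(\lambda+P_\ell)\ge\int_{\E/L}^{\E}g'(\lambda+P)\,dP\ge\chi-g(\E/L),\qquad
\frac{\E}{L}\sum_{\ell=1}^LP_\ell^{-1/2}\le2\sqrt{\E}.
\]
The sum rate is therefore at least
\begin{equation}\label{sum}
\chi-g(\E/L)-21\delta\big(\E+2\sqrt{\E}\big)=\chi-O(\delta).
\end{equation}
To make the rates equal, run the scheme $M$ times and shift the roles of the users cyclically, including the idle roles.

The only condition on $M$ was $M\ge xM_0$, and $\log(xM_0)=O(x^{3/2}\log x)$. We can thus take $x$ of order $(\log M/\log\log M)^{2/3}$. Then \eqref{sum} gives \eqref{lower}. \hfill$\square$

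\subsubsection{Proof of achievability in Theorem \ref{bc}}

Assign the first $\lfloor(1-\zeta)L\rfloor$ layers to far users, at rates $R_\ell(\eta)$. Assign the last $\lfloor\zeta L\rfloor$ layers to near users, at rates $R_\ell(1)$. There are enough users of each kind because $JM_0\le M$. At most one layer is left over. It stays silent and is omitted from the trees, which preserves \eqref{nu} and Lemma \ref{decode}.

The tree of a far receiver contains only far layers. A near receiver must also decode far layers, so we need $R_\ell(\eta)\le R_\ell(1)$. By concavity of the logarithm,
\[
\eta\,g'(\lambda+\eta P)\le\log\Big(1+\frac{\eta}{\lambda+\eta P}\Big)\le g'(\lambda+P),
\]
and the subtracted term in \eqref{Rl} is larger for gain $\eta$ than for gain $1$. So Lemma \ref{decode} applies to all receivers. As $x\to\infty$, the two total rates tend to $\int_0^{\zeta\E}g'(\lambda+P)\,dP$ and $\int_{\zeta\E}^{\E}\eta g'(\lambda+\eta P)\,dP$. These are the rates \eqref{pair}. \hfill$\square$

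\subsection{Upper bounds}

We write $\vN$ for von Neumann entropy and $H$ for Shannon entropy. All states below have finite energy and hence finite entropy. An $n$-mode state with at most $n\nu$ photons on average has entropy at most $ng(\nu)$, and so does the vector of its photon counts.

\subsubsection{Proof of the upper bound in Theorem \ref{main}}

Let $\psi$ be a uniform phase vector, let $m=(m_1,\dots,m_M)$, and let $B$ be the $n$-mode system in the coherent state with amplitude $z+w$, where
\[
z=M^{-1/2}\sum_ie^{\ii\psi_i}\alpha_i(m_i),\qquad w\sim\mathcal{CN}(0,\lambda I_n).
\]
For each receiver $j$, the phases $(\theta_{ji}+\varphi_i)_i$, the messages and the received light have the same joint state as $(\psi,m,B)$. If $(R_1,\dots,R_M)$ is achievable, Fano's inequality and Holevo's bound give $nR_i\le I(m_i;B|\psi)+o(n)$ for every $i$. The messages are independent, so
\begin{equation}\label{holevo}
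n\sum_iR_i-o(n)\le\sum_iI(m_i;B|\psi)\le I(m;B|\psi)=\vN(B|\psi)-ng(\lambda).
\end{equation}
Averaging over $\psi$ removes the cross terms in $\|z\|^2$, so $\Ex\|z\|^2\le n\E$. By concavity, $\vN(B|\psi)\le ng(\E+\lambda)$, which proves \eqref{upper}. \hfill$\square$

\subsubsection{Proof of Theorem \ref{finite}}

We show that when the sum rate is close to $\chi$, each user's signal must be sparse in the basis of its own receiver, and so can carry only a small rate. The following lemma says that counting a mode with a nonzero mean field creates entropy.

\begin{lemma}\label{coh}
Let $\sigma$ be a single-mode state with mean amplitude $\mu$ and mean photon number $|\mu|^2+h$. Its photon count $Y$ satisfies
\[
H(Y)-\vN(\sigma)\ge\frac{|\mu|^2}{4|\mu|^2+4h+2}.
\]
\end{lemma}

\begin{proof}
The left side equals $D(\sigma\|\sigma')$, where $\sigma'$ is the diagonal part of $\sigma$ in the number basis. Let $p$ and $p'$ be the densities, under $\sigma$ and $\sigma'$, of the quadrature $(e^{-\ii\arg\mu}\hat a+e^{\ii\arg\mu}\hat a^\dagger)/2$. Their means are $|\mu|$ and $0$, and both second moments are at most $|\mu|^2+h+\frac12$. By the Cauchy--Schwarz inequality,
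\[
|\mu|^2\le\int t^2\big(\sqrt p+\sqrt{p'}\big)^2dt\int\big(\sqrt p-\sqrt{p'}\big)^2dt\le(4|\mu|^2+4h+2)\,D(p\|p').
\]
Data processing gives $D(p\|p')\le D(\sigma\|\sigma')$.
\end{proof}

Put $\nu=\E+\lambda$, and suppose that counting receivers achieve rates with $\sum_iR_i=\chi-\epsilon$. Below, $\epsilon_n$ denotes a suitable sequence tending to $\epsilon$. By \eqref{holevo},
\begin{equation}\label{nearth}
\vN(B|\psi)\ge n\big(g(\nu)-\epsilon_n\big).
\end{equation}
Fix a user $i$, describe $B$ in the output basis of $U_i$, and let $Y=(Y_1,\dots,Y_n)$ be the counts. Fano's inequality gives $H(Y|m_i,\psi)\le ng(\nu)-nR_i+o(n)$. Also $\vN(B|m_i,\psi)\ge\vN(B|\psi)-nR_i-o(n)$. Together with \eqref{nearth}, these give
\begin{equation}\label{small}
H(Y|m_i,\psi)-\vN(B|m_i,\psi)\le n\epsilon_n .
\end{equation}

For fixed $(m_i,\psi)$, let $\sigma$ be the state of $B$, let $\sigma_k$ be its marginal at output $k$, and put $D_k=H(Y_k)-\vN(\sigma_k)\ge0$. Data processing, applied to $D(\sigma\|\bigotimes_k\sigma_k)$ and the counting measurement, gives
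\[
\sum_kH(Y_k)-H(Y)\le\sum_k\vN(\sigma_k)-\vN(\sigma).
\]
From now on let $k$ be uniform on $\{1,\dots,n\}$, and take expectations over $(k,m_i,\psi)$. The last inequality and \eqref{small} yield $\Ex D_k\le\epsilon_n$.

Let $\mu_k$ be the mean amplitude of $\sigma_k$, and let $|\mu_k|^2+h_k$ be its mean photon number. Changing $m_i$ only displaces $\sigma$, so $h_k$ does not depend on $m_i$. Hence $h_k\le\bar n_k$, where $\bar n_k$ is the mean photon number of output $k$ given $\psi$ alone.

By strict concavity, $\gamma:=g(\nu)+\nu g'(\nu)-g(2\nu)>0$, and for all $t\ge0$,
\[
g(t)\le g(\nu)+g'(\nu)(t-\nu)-\gamma\,\mathbf 1\{t>2\nu\}.
\]
We have $\vN(B|\psi)\le n\,\Ex g(\bar n_k)$ and $\Ex\bar n_k\le\nu$. So \eqref{nearth} implies $\Pr[\bar n_k>2\nu]\le\epsilon_n/\gamma$. When $\bar n_k\le2\nu$, Lemma \ref{coh} gives $\min(|\mu_k|^2,1)\le(6+8\nu)D_k$. Therefore
\begin{equation}\label{sparse}
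\Ex\min(|\mu_k|^2,1)\le c_3\epsilon_n,\qquad c_3=6+8\nu+1/\gamma .
\end{equation}

Given $\psi$, the system $B$ is obtained from the coherent state with amplitude $(\mu_1,\dots,\mu_n)$ by a random displacement independent of $m_i$. So $I(m_i;B|\psi)$ is at most the expected entropy of the mixture of these coherent states over $m_i$. The entropy of a state is at most that of its photon counts. By subadditivity and concavity,
\[
I(m_i;B|\psi)\le nH(\tilde Y),
\]
where $\tilde Y$ is Poisson with the random mean $|\mu_k|^2$. Here $\Ex\tilde Y\le\E$, and $\Pr[\tilde Y\ge1]\le c_3\epsilon_n$ by \eqref{sparse}.

Suppose that $c_3\epsilon<\tau\le\frac12$. Bound $H(\tilde Y)$ by its cross-entropy with the distribution that gives mass $1-\tau$ to $0$ and mass $\tau^2(1-\tau)^{y-1}$ to each $y\ge1$. Letting $n\to\infty$, we obtain for every user
\begin{equation}\label{each}
R_i\le2\tau\big(1+\E+\log(1/\tau)\big).
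\end{equation}

Take $\tau=c_4/(M\log(M+1))$. If $c_4=c_4(\E,\lambda)>0$ is small enough, then for every $M\ge1$ we have $\tau\le\frac12$ and $\tau/c_3<\chi/2$, and $M$ times the right side of \eqref{each} is less than $\chi/2$. If $\epsilon<\tau/c_3$, the sum rate would be both larger and smaller than $\chi/2$. Hence $\epsilon\ge\tau/c_3$, and the theorem holds with $c_2=c_4/c_3$. \hfill$\square$

\subsubsection{Proof of the outer bound in Theorem \ref{bc}}

We use the following result of \cite{GSE,EPnI}. Consider the pure-loss broadcast channel with transmissivities $\eta_1>\eta_2$, where $\eta_1+\eta_2\le1$, and mean input photon number $\bar N$ per mode. Its capacity region for independent messages is the union, over $b\in[0,1]$, of the pairs with
\[
R_1\le g(\eta_1b\bar N),\qquad R_2\le g(\eta_2\bar N)-g(\eta_2b\bar N).
\]

Take a sequence of network codes with vanishing errors and $\lambda=0$. Each receiver sees a uniform phase vector. So for each $n$ there is a single vector $\psi$ such that, when every receiver is given the light with phases $\psi$, the sum of the $M$ error probabilities tends to zero.

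Fix this $\psi$ and subtract from $z$ its mean over the messages, a displacement that the receivers can undo. Since the messages are independent, the centered amplitude has average energy at most $n\E$. All near receivers now hold the same state. By the gentle measurement lemma \cite{Win}, one receiver can perform their finitely many measurements in turn and decode all the near messages with vanishing error. The same holds for the far receivers.

After scaling the amplitude by $\sqrt{1+\eta}$, this is a broadcast code with $\eta_1=1/(1+\eta)$, $\eta_2=\eta/(1+\eta)$ and $\bar N=(1+\eta)\E$. The quoted region gives \eqref{bcconv} with $P=b\E$. \hfill$\square$

\appendix

We prove Lemma \ref{tail}. For a circularly symmetric variable $\xi$ and $t\ge0$, put
\[
\Phi_\xi(t)=\Ex\,e^{2\sqrt t\,\mathrm{Re}\,\xi}=\sum_{k\ge0}\frac{\Ex|\xi|^{2k}}{(k!)^2}\,t^k .
\]
This function is multiplicative over independent summands. For a Gaussian summand it equals $\exp(t\,\Ex|\xi|^2)$. For a summand with $|\xi|^2\le\kappa$ we have $\Ex|\xi|^{2k}\le\kappa^{k-1}\Ex|\xi|^2$ for $k\ge1$, and so $\Phi_\xi(t)\le1+te^{\kappa t}\Ex|\xi|^2$. Hence
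\[
\Phi_V(t)\le\exp(\nu te^{\kappa t}).
\]
Take $t=k/\nu$. Then $\kappa t\le1/k$, and $\nu te^{\kappa t}\le ke^{1/k}\le k+2$. Keeping only the $k$th term of the series and using $k!\le e\sqrt k\,(k/e)^k$, we get
\[
\Ex|V|^{2k}\le(k!)^2(\nu/k)^ke^{k+2}\le e^3\sqrt k\;k!\,\nu^k .
\]
This is part (a).

For part (b), let $k=\lfloor(T+1)/(1+\nu)\rfloor$, so that $1\le k\le T$. This $k$ is a mode of the binomial distribution with parameters $T$ and $1/(1+\nu)$, so it has probability at least $1/(T+1)$. Equivalently,
\begin{equation}\label{mode}
\nu^k\binom Tk^{-1}\le(T+1)\Big(\frac{\nu}{1+\nu}\Big)^T=(T+1)\,e^{-Tg'(\nu)} .
\end{equation}
Define $\beta>0$ by $\beta^{2k}=e^3\sqrt k\,k!\,\nu^k$. Since $k!\ge(k/e)^k$, we have $\beta\ge\sqrt{k\nu/e}$. By the formula for Poisson factorial moments, Minkowski's inequality and part (a),
\[
k!\,\Ex\binom Yk=\Ex|s+V|^{2k}\le(\beta+|s|)^{2k}\le\beta^{2k}e^{2k|s|/\beta}\le\beta^{2k}e^{2|s|\sqrt{eT/\nu}} .
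\]
Markov's inequality gives $\Pr[Y\ge T]\le\Ex\binom Yk\big/\binom Tk$. Combining this with \eqref{mode} and $k\le T$ proves part (b). \hfill$\square$

\end{document}
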